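# Sharp Convergence Rates of IQC Based Energy Gain Tests for Discrete-Time Impulsive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holicki and Scherer use integral quadratic constraints to analyze linear discrete-time impulsive systems with dwell-times in a bounded range. They conjecture that their tests recover the clock based test as the length $\nu$ of the filter in the multiplier tends to infinity. For the energy gain, we determine the exact worst-case order of this convergence. Whenever the clock based bound is finite, the gap between the squared bounds is $O(1/\nu)$, and for every dwell-time range we construct a system with a gap of this order. Among systems for which the non-strict clock inequalities attain their optimal value, the worst case remains $1/\nu$ for periodic impulses, but is $1/\nu^2$ as soon as two dwell-times are permitted. The lower bounds hold for every valid time-invariant multiplier built from the filter. Moreover, no sequence of stable filters chosen independently of the system has a better worst-case order in terms of its degree.

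## 1. Introduction

Linear impulsive systems under dwell-time constraints are commonly analyzed with storage functions that depend on a clock [2]. Holicki and Scherer [1] instead pull the impulses out as an uncertainty and describe it by integral quadratic constraints (IQCs) [3, 4]. This makes it easy to include further uncertainties and leads to convex estimator design. Their multipliers involve a finite impulse response (FIR) filter, whose length $\nu$ determines the size of the resulting linear matrix inequalities (LMIs). They show that their tests never outperform the clock based one, and they conjecture, following Lemma 2.13 and preceding Lemma 2.16 in [1], that the difference disappears for $\nu\to\infty$.

Here we ask how long the filter has to be, and whether better IQCs or better filters could shorten it. For the gap between the squared energy gain bounds, we obtain the following worst-case orders, each with matching upper and lower bounds. A system is called regular if the non-strict clock based LMIs attain their optimal value, which holds under a reachability condition.

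| | one dwell-time | at least two dwell-times |
|---|---|---|
| all systems with finite clock based bound | $1/\nu$ | $1/\nu$ |
| regular systems | $1/\nu$ | $1/\nu^2$ |

In particular, both conjectures hold for the energy gain, but the convergence can be much slower than in the numerical examples of [1]. For regular systems, periodic impulses are harder than aperiodic ones. Neither path based IQCs nor other preassigned filter poles improve any entry of the table.

The use of fixed basis functions for multipliers is usually justified by their approximation properties [5, 6], and FIR multipliers are known to be complete within the Zames–Falb class [7]. Losslessness results are available for static full block multipliers [8] and for uncertainty sets that are defined by an IQC [9]. None of these results quantifies the gap above, and we are not aware of a published rate for the tests in [1].

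Our lower bounds rest on Bernstein's inequality for rational functions [10, 11]. For the upper bounds, we penalize violations of the system equations, as in proofs of the full block S-procedure [8], and insert an FIR estimate of the state and the disturbance. To compute this estimate without losing a logarithmic factor, we borrow Capon's kernel [12] and the nested iteration of multigrid methods [13]. The terminal cost is a required supply in the sense of Willems [14].

**Outline.** Sections 2.1 and 2.2 describe the setting and the tests. Section 2.3 introduces three systems, for which we prove lower bounds in Section 2.4. Section 2.5 deals with arbitrary filters. Section 3 contains the matching upper bounds, and three auxiliary results are proved in the appendix.

**Notation.** We write $X[x]:=x^*Xx$ and extend real quadratic forms to complex vectors in this way. The Euclidean norm and the $\ell_2$-norm are $|\cdot|$ and $\|\cdot\|$. The unit pulse at time $j$ is $\delta_j$, the standard unit vectors are $\mathbf e_0,\mathbf e_1,\dots$, and $\mathbf 1$ is the all-ones vector. We set $\hat d(\omega):=\sum_t d(t)e^{-i\omega t}$. A superscript $+$ indicates the value at the next time instant.

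## 2. Lower Bounds

### 2.1. Problem Setting

As in [1], we consider the interconnection

$$
\begin{pmatrix}x(t+1)\\ z(t)\\ e(t)\end{pmatrix}=
\begin{pmatrix}A&B_w&B\\ C_z&D_{zw}&D_{zd}\\ C&D_{ew}&D\end{pmatrix}
\begin{pmatrix}x(t)\\ w(t)\\ d(t)\end{pmatrix},\qquad
w(t)=\Delta(z)(t):=\begin{cases}z(t)&\text{if } t\in\{t_1,t_2,\dots\},\\ 0&\text{otherwise,}\end{cases}
\tag{1}
$$

with real matrices and $\det(I-D_{zw})\ne0$. Given integers $1\le T_{\min}\le T_{\max}$, the impulse instants are *admissible* if $t_0=-1$ and $t_{k+1}-t_k-1\in[T_{\min},T_{\max}]$ for all $k$. We abbreviate
$$T:=T_{\max},\qquad N:=T+1,\qquad u:=(z,w).$$

The clock counts the steps since the last impulse. It moves from $k$ to $l$ along *transitions* $(k,l,\sigma)$, namely the flows $(k,k+1,0)$ with $0\le k<T$ and the jumps $(k,0,1)$ with $T_{\min}\le k\le T$. On a transition we have $w=\sigma z$. Eliminating $u$ gives $x^+=A_\sigma x+B_\sigma d$ and $e=C_\sigma x+D_\sigma d$.

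A *harmonic solution* at frequency $\omega$ is a complex vector $\zeta=(x,d,u)$ that satisfies the equations of the linear part of (1) with $x^+=e^{i\omega}x$. The relation $w=\Delta(z)$ is not imposed here.

### 2.2. Recap of the Clock and IQC Based Tests

The clock based test [1, Theorem 2.5] guarantees stability and an energy gain below $\gamma$ if there are $X_0,\dots,X_T\succ0$ such that

$$
R_{k,\sigma}[x,d]:=X_k[x]+\gamma^2|d|^2-|C_\sigma x+D_\sigma d|^2-X_l[A_\sigma x+B_\sigma d]
\tag{2}
$$

is positive definite for all transitions. Let $\gamma_{\rm clk}$ be the infimum of all such $\gamma>0$.

**Definition 2.1 (Regularity).** *The system (1) is regular if $\gamma_{\rm clk}<\infty$ and there are symmetric $X_0,\dots,X_T$ for which all forms (2) with $\gamma=\gamma_{\rm clk}$ are positive semidefinite.*

Regularity holds if, for each $k$, the states that can be reached from zero with final clock value $k$ span the state space. Indeed, $X_k[x]\le\gamma^2\|d\|^2$ whenever $d$ steers zero to such a state $x$. Hence the matrices $X_k\succ0$ stay bounded for $\gamma\searrow\gamma_{\rm clk}$, and we can pass to a limit.

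Up to a permutation, the FIR filter $\Psi_\nu$ in [1] has the state $\xi(t)=(u(t-\nu),\dots,u(t-1))$ and the output $y=(\xi,u)$. The IQC and clock based test [1, Theorem 2.12] asks for symmetric $X,M,Z_0,\dots,Z_T$ with

$$
X[\xi^+,x^+]-X[\xi,x]+M[y]+|e|^2-\gamma^2|d|^2<0\quad\text{for all }(\xi,x,w,d)\neq0,\tag{3a}
$$
$$
Z_l[\xi^+]-Z_k[\xi]+M[y]\ge0\quad\text{for all transitions, all }(\xi,z)\text{ and }w=\sigma z,\tag{3b}
$$
$$
X-\operatorname{diag}(Z_k,0)\succ0\quad\text{for all }k.\tag{3c}
$$

Let $\gamma_\nu$ be the infimal $\gamma$ in (3), and let $\gamma_\nu^{\rm lift}$ be that of the IQC and lifting based test [1, Theorem 2.15]. By Theorems 2.5 and 2.15 and Lemma 2.16 in [1], we have $\gamma_{\rm clk}\le\gamma^{\rm lift}_\nu\le\gamma_\nu$.

Our lower bounds cover a much larger class of tests. By a *filter of degree $r$* we mean a proper rational matrix $\Psi(\lambda)$ whose entries have a common denominator $\prod_{j=1}^r(\lambda-a_j)$ with $|a_j|<1$. One can take $r=\nu$ for $\Psi_\nu$, and $r$ never needs to exceed the McMillan degree.

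**Definition 2.2 (Best Bound for a Filter).** *Let $\gamma(\Psi)$ be the infimum of all $\gamma>0$ for which some multiplier $\Pi(\omega)=\Psi(e^{i\omega})^*M\Psi(e^{i\omega})$ with symmetric $M$ satisfies*

$$
\int_0^{2\pi}\Pi(\omega)[\hat u(\omega)]\,d\omega\ge0\tag{4a}
$$

*for $u=(z,\Delta(z))$, all finitely supported $z$ and all admissible impulse instants, as well as*

$$
\Pi(\omega)[u]+|e|^2\le\gamma^2|d|^2\quad\text{for all }\omega\text{ and all harmonic solutions at }\omega.\tag{4b}
$$

These conditions are necessary for certifying the gain $\gamma$ with $\Pi$ through the IQC theorem [1, Theorem 2.8], no matter how the IQC is constructed. Its main LMI gives (4b) when evaluated at harmonic solutions. Its IQC gives (4a) in the limit, since the filter state decays and the terminal cost matrices are bounded from above by a block of $X$. In particular, $\gamma(\Psi_\nu)\le\gamma_\nu^{\rm lift}\le\gamma_\nu$.

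### 2.3. Three Impulsive Systems

In each of the following systems, the state consists of the delayed values needed to evaluate the equations, and $A$ is nilpotent.

**System $\Sigma_a$**, for $T_{\min}=T_{\max}$. All signals are scalar and
$$z(t)=d(t)-d(t-N),\qquad e=d-w.$$
This system passes its input through, except that at each impulse it returns the input from the previous impulse.

**System $\Sigma_b$**, for $T_{\min}<T_{\max}$. This system produces the same response by buffering increments. Its state is $(d(t-1),f_1,\dots,f_T)$. With $f_0(t):=d(t)-d(t-1)$, it is given by
$$
z_j=f_j,\quad f_{j+1}^+=f_j-w_j\quad(0\le j\le T-2),\qquad
z_{T-1}=f_{T-1}+f_T,\quad f_T^+=f_{T-1},\qquad e=d-\mathbf 1^\top w.
$$

**System $\Sigma_c$**, for any range. The disturbance is $d=(d_0,d_1)\in\mathbb R\times\mathbb R^N$ and
$$
g_0(t):=\frac{(d_0(t),\dots,d_0(t-T))}{\sqrt T},\qquad g_1(t):=\frac{d_1(t)-d_1(t-1)}{\sqrt2},\qquad z=g_1-g_0,\qquad e=g_0+w.
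$$
Thus $e$ equals $g_1$ at impulses and $g_0$ otherwise.

**Lemma 2.3.** *For all three systems, the energy gain and $\gamma_{\rm clk}$ equal one. The systems $\Sigma_a$ and $\Sigma_c$ are regular.*

*Proof.* In each case, $A_0$ and $A_1$ are both lower triangular and Schur stable. Hence there are $W\succ0$ and $c>0$ with

$$W[A_\sigma x+B_\sigma d]-W[x]\le-|x|^2+c|d|^2\quad\text{for }\sigma=0,1.\tag{5}$$

Adding a small multiple of $W$ shows that non-strict solutions $X_k\succeq0$ at level $\gamma$ imply $\gamma_{\rm clk}\le\gamma$.

For $\Sigma_a$, set $b_k:=d(t-k-1)$ and $\tilde b_k:=U_k:=0$. For $\Sigma_b$, set
$$b_k:=d(t-1)-\sum_{j=1}^kf_j,\qquad \tilde b_k:=\sum_{j=k+1}^Tf_j,\qquad U_k:=T\sum_{j=k+1}^{\min(T,\,k+T-1)}f_j^2 .$$
These are functions of the state. On a flow, the registers are shifted, so $b_l^+=b_k$ and $e=d$. On a jump, we have $k\ge1$, $b_0^+=d$ and $e=b_k-\tilde b_k$, and the entries $f_1,\dots,f_{T-1}$ are cleared. On every transition we therefore get

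$$\mathbf 1^\top w=b_l^+-b_k+\sigma\tilde b_k\qquad\text{and}\qquad U_l^++\sigma\tilde b_k^2\le U_k.\tag{6}$$

For $\Sigma_a$, the choice $X_k[x]=b_k^2$ makes (2) vanish at $\gamma=1$. For $\Sigma_b$ and any $\epsilon>0$, the choice $X_k[x]=(1+\epsilon)b_k^2+(1+1/\epsilon)U_k$ makes (2) nonnegative at $\gamma^2=1+\epsilon$.

For $\Sigma_c$, let $n_{j,k}:=N-j-1_{\{j\le k\}}$ and
$$X_k[x]:=1_{\{k\ge1\}}|d_1(t-1)|^2+\frac1T\sum_{j=1}^Tn_{j,k}\,d_0(t-j)^2 .$$
We have $n_{0,k}=T$. On a flow, $n_{j+1,k+1}=n_{j,k}-1$ and $n_{T,k}=1$. On a jump, $n_{j+1,0}\le n_{j,k}$ and $|e(t)|^2\le|d_1(t)|^2+|d_1(t-1)|^2$. Hence (2) is nonnegative at $\gamma=1$.

Finally, the gains are at least one because of the explicit trajectories with $\|e\|=\|d\|$ that are listed in the next subsection. ∎

### 2.4. Main Result on Lower Bounds

**Theorem 2.4 (Lower Bounds for FIR Filters).** *For all $\nu\ge0$,*

$$
\gamma(\Psi_\nu)^2-1\ \ge\
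\begin{cases}
\dfrac{\sqrt N}{2(\nu+N)}&\text{for }\Sigma_a,\\[2ex]
\dfrac1{(4T+2)(\nu+1)}&\text{for }\Sigma_b,\\[2ex]
\dfrac1{4N^2(\nu+3)^2}&\text{for }\Sigma_c.
\end{cases}
\tag{7}
$$

The idea is that the slack in (4b) must be small along all worst-case trajectories, and hence along differences of two such trajectories with different impulse instants. This forces the slack to be small in a certain direction at all frequencies away from zero. At frequency zero, however, some disturbances are invisible in $u$, which forces the slack in that direction to be large. A short filter cannot produce such a peak.

We need the following two facts.

**Lemma 2.5.** *Let $S(\omega)\succeq0$ be continuous and $2\pi$-periodic, let $g$ be finitely supported and let $p\in\mathbb N$. Suppose that $\frac1{2\pi}\int_0^{2\pi} S[\hat g_c]\,d\omega\le\kappa\sum_j|c_j|^2$ for all finite complex combinations $g_c=\sum_jc_j\,g(\cdot-pj)$. Then $S(\omega)[\hat g(\omega)]\le p\kappa$ for all $\omega$.*

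**Lemma 2.6.** *For $a_1,\dots,a_r$ in the open unit disk, let*
$$\beta:=\sum_{j=1}^r\frac{1-|a_j|^2}{|1-a_j|^2}.\tag{8}$$
*Let $s\ge0$ be such that $s(\omega)\prod_j|1-a_je^{-i\omega}|^2$ is a trigonometric polynomial of degree at most $r+r'$, where $r'\ge0$. If $\ell\in\mathbb N$ and $|1-e^{i\ell\omega}|^2s(\omega)\le\kappa$ for all $\omega$, then $\ell^2s(0)\le(\beta+r'+\ell)^2\kappa$.*

*Proof of Theorem 2.4.* For later use, we admit any filter, even one with complex coefficients, provided that (4a) holds for complex signals. The latter is automatic for real filters. We prove (7) with $\nu$ replaced by the number $\beta$ in (8), which equals $\nu$ for $\Psi_\nu$.

Let (4) hold with $\gamma^2=1+\varepsilon$. Since $A$ is nilpotent, harmonic solutions are parametrized by $(d,w)$. By (4b), the slack
$$S(\omega)[d,w]:=\gamma^2|d|^2-|e|^2-\Pi(\omega)[u]$$
is positive semidefinite.

By shift invariance, (4a) applies to any $p$-periodic set of impulse instants in $\mathbb Z$ with admissible dwell-times. For such a set, take a finitely supported trajectory of (1) with $\|e\|=\|d\|\neq0$ for which the $p$-shifts of $d$ are mutually orthogonal. The form $\|d\|^2-\|e\|^2$ is positive semidefinite, so it also vanishes on all linear combinations of these shifts. By (4a) and Parseval's identity, Lemma 2.5 applies to $g=(d,w)$ with $\kappa=\varepsilon\|d\|^2$. This gives

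$$S(\omega)[\hat d(\omega),\hat w(\omega)]\le p\,\varepsilon\|d\|^2\quad\text{for all }\omega.\tag{9}$$

In particular, $\varepsilon\ge0$. As $S\succeq 0$, the difference of two such trajectories with the same $p$ and $\|d\|$ has slack at most $4p\varepsilon\|d\|^2$.

*System $\Sigma_a$.* Let $p=N$ and $d=\delta_0$. Impulses at $N\mathbb Z$ give $w=\delta_0-\delta_N$ and $e=\delta_N$. Impulses at $1+N\mathbb Z$ give $w=0$ and $e=\delta_0$. For $s(\omega):=S(\omega)[0,1]$, we infer $|1-e^{iN\omega}|^2s(\omega)\le4N\varepsilon$. Since $d=0$ implies $z=0$, Lemma 2.6 applies with $r'=0$ and yields

$$s(0)\le4(\beta+N)^2\varepsilon/N.\tag{10}$$

At $\omega=0$ we have $z=0$ for every $d$. Hence

$$0\le S(0)[d,1]=\varepsilon d^2+2d+s(0)\quad\text{for all }d\in\mathbb R,\tag{11}$$

which implies $\varepsilon s(0)\ge1$. Together with (10), this proves the claim.

*System $\Sigma_b$.* Let $p=2T+1$ and $d=\delta_1+\dots+\delta_{2T}$, so that $f_0=\delta_1-\delta_p$. For $\tau\in\{T,T+1\}$, place the impulses at $\{0,\tau\}+p\mathbb Z$. The dwell-times are then $T-1$ and $T$. The only nonzero entries of $w$ are $w_0=-\delta_p$ and $w_{T-1}=\delta_\tau$, and $e=d-\delta_\tau+\delta_p$ has the same norm as $d$.

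For $s(\omega):=S(\omega)[0,\mathbf e_{T-1}]$, the difference of the two trajectories gives $|1-e^{i\omega}|^2s(\omega)\le4p^2\varepsilon$. Again $z=0$ in this direction, so Lemma 2.6 with $r'=0$ yields

$$s(0)\le4p^2(\beta+1)^2\varepsilon.\tag{12}$$

At $\omega=0$ and for $w=\mathbf e_{T-1}$, we have $z=0$ for every $d$. As in (11), we get $\varepsilon s(0)\ge1$, and the claim follows.

*System $\Sigma_c$.* Let $p=N$. For $j\in\{0,1\}$, place the impulses at $j+N\mathbb Z$ and take
$$d_0=\delta_0,\qquad d_1=\mathbf e_j(\delta_j-\delta_{j-1})/\sqrt{2T}.$$
Then $g_0=\sum_{t=0}^T\mathbf e_t\delta_t/\sqrt T$ and $g_1=\mathbf e_j(2\delta_j-\delta_{j-1}-\delta_{j+1})/(2\sqrt T)$ agree at all impulse instants. Thus $w=0$ and $\|e\|^2=\|d\|^2=N/T$.

The difference of the two trajectories has $d_0=0$, $w=0$ and
$$\hat d_1=(1-e^{i\omega})\,\eta(\omega)/\sqrt T,\qquad\text{where }\eta(\omega):=(\mathbf e_0-e^{-i\omega}\mathbf e_1)/\sqrt2.$$
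Let $s(\omega)$ be the slack for $d_1=\eta(\omega)$, $d_0=0$ and $w=0$. Then $|1-e^{i\omega}|^2s(\omega)\le4N^2\varepsilon$. In this direction we have $e=0$, and $z$ is a polynomial of degree two in $e^{-i\omega}$ that vanishes at $\omega=0$. Lemma 2.6 with $r'=2$ gives
$$1\le\gamma^2=s(0)\le4N^2(\beta+3)^2\varepsilon. \qquad ∎$$

### 2.5. Lower Bounds for Arbitrary Filters

Filter poles close to one make $\beta$ large and thereby weaken the above bounds. However, the critical frequency can be moved anywhere. Let $\Gamma_\varphi$ be the planar rotation by $\varphi\in[0,2\pi)$. For a system $\Sigma$, define $\Sigma^\varphi$ by replacing $A,B_w,B$ with $A\otimes\Gamma_\varphi$, $B_w\otimes\Gamma_\varphi$, $B\otimes\Gamma_\varphi$, and all other matrices with their Kronecker products with $I_2$.

**Theorem 2.7 (Preassigned Filters).** *Let $\Sigma$ be one of the three systems. Set $\alpha=1$ for $\Sigma_a,\Sigma_b$ and $\alpha=2$ for $\Sigma_c$. Then $\Sigma^\varphi$ has $\gamma_{\rm clk}=1$ and is regular if $\Sigma$ is. Moreover, the following holds for filters with the appropriate number of inputs.*

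1. *For each filter $\Psi$ of degree $r$, there is a set of angles of measure at least $\pi$ for which $\Sigma^\varphi$ satisfies (7) with $\Psi$ in place of $\Psi_\nu$ and $2r$ in place of $\nu$.*
2. *For each sequence of filters $\Psi^{(j)}$ of degrees $r_j\ge1$ and almost every $\varphi$, the system $\Sigma^\varphi$ satisfies*
$$\limsup_{j\to\infty}\ r_j^\alpha\,\big(\gamma(\Psi^{(j)})^2-1\big)>0 .$$

*Proof.* Choose a unit vector $\eta$ with $\Gamma_\varphi\eta=e^{i\varphi}\eta$. The map $g(t)\mapsto e^{i\varphi t}g(t)\otimes\eta$ is isometric, commutes with $\Delta$, and sends trajectories of the linear part of $\Sigma$ to those of $\Sigma^\varphi$. Hence $\Sigma^\varphi$ has gain at least one. The matrices $X_k\otimes I_2$ then give the claims on $\gamma_{\rm clk}$ and regularity.

If $\Pi$ satisfies (4) for $\Sigma^\varphi$, then $(I\otimes\eta)^*\Pi(\omega+\varphi)(I\otimes\eta)$ satisfies (4) for $\Sigma$ and complex signals. Its filter has the poles $a_je^{-i\varphi}$. By the previous proof, (7) holds with $\nu$ replaced by
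$$\beta(\varphi)=\sum_{j=1}^r\frac{1-|a_j|^2}{|e^{i\varphi}-a_j|^2}.$$
This is a sum of $r$ Poisson kernels and has mean value $r$. Markov's inequality proves the first statement. For a sequence of filters, Fatou's lemma gives $\liminf_j\beta^{(j)}(\varphi)/r_j<\infty$ almost everywhere, which proves the second. ∎

One might still hope that a moderate filter length always comes within a fixed factor of the clock based bound. A weight with nearly integral action rules this out. For $\rho\in(0,1)$, append the state $x_I^+=\rho x_I+\mathbf 1^\top w$ to $\Sigma_a$ or $\Sigma_b$, according to the dwell-time range, and use $x_I$ as the performance output. The resulting system has order $T+2$.

**Theorem 2.8 (No Uniform Guarantee).** *For these systems, $\gamma_{\rm clk}$ is bounded independently of $\rho$, while every filter, with $\beta$ as in (8), satisfies*
$$\gamma(\Psi)\ge\frac1{(4T+2)(\beta+1)(1-\rho)}.$$
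*In particular, $\gamma(\Psi)/\gamma_{\rm clk}\to\infty$ for $\rho\to1$ and any fixed $\Psi$.*

*Proof.* Let $\chi:=x_I-b_k$. By (6), $\chi^+=\rho\chi-(1-\rho)b_k+\sigma\tilde b_k$, and convexity gives
$$\frac{(\chi^+)^2-\chi^2}{1-\rho}\le-\chi^2+2b_k^2+\frac{2\sigma\tilde b_k^2}{(1-\rho)^2}.$$
Moreover, $x_I^2\le2\chi^2+2b_k^2$ and $b_k^2\le N|x|^2$. By (5) and (6), the storage function
$$\frac{2\chi^2}{1-\rho}+\frac{4U_k}{(1-\rho)^2}+6N\,W[x]$$
makes (2) nonnegative at $\gamma^2=6Nc$. The extended state matrices are still lower triangular and Schur stable, so $\gamma_{\rm clk}^2\le6Nc$ follows as in Lemma 2.3.

Now let (4) hold, and repeat the proof of Theorem 2.4 with the slack $S:=\gamma^2|d|^2-\Pi[u]\ge|x_I|^2$. By (4a), the bound (9) holds with $\gamma^2$ in place of $\varepsilon$, and hence so do (10) and (12). In both cases $s(0)\le(4T+2)^2(\beta+1)^2\gamma^2$. On the other hand, $s(0)\ge|x_I|^2=(1-\rho)^{-2}$. ∎

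## 3. Upper Bounds

### 3.1. Main Result on Upper Bounds

The tests in [1] achieve the orders of the previous section without any modification.

**Theorem 3.1 (Convergence Rates).** *Suppose that $\gamma_{\rm clk}<\infty$. Then, for $\nu\to\infty$, the gap $\gamma_\nu^2-\gamma_{\rm clk}^2$ is*

1. *$O(1/\nu)$ without further assumptions;*
2. *$O(1/\nu^2)$ if $T_{\min}<T_{\max}$ and the system is regular;*
3. *$O(\vartheta^\nu)$ for some $\vartheta\in(0,1)$ if $\begin{pmatrix}A-e^{i\omega}I&B\\ C_z&D_{zd}\end{pmatrix}$ has full column rank for all $\omega$.*

*The constants depend on the system and the dwell-time range. The same bounds hold for $\gamma_\nu^{\rm lift}$.*

The first two statements and Theorem 2.4 establish the table in the introduction. They also show that $\Sigma_b$ is not regular, and that neither hypothesis of the second statement can be dropped.

The third statement covers the representation of a standard impulsive system with $z=(x,d)$ from [1, Section 2.1]. Slow convergence is thus tied to the more economical representations in which only a few signals pass through $\Delta$.

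In this section, $\lesssim$ means an inequality up to a factor that depends only on the system and the dwell-time range, and in particular not on $\varepsilon$ or $\omega$.

### 3.2. A Relaxed Dissipation Inequality

The multiplier has access to $u$, but not to $h:=(x,d)$. We will replace $h$ by an estimate, which does not satisfy the system equations exactly. We therefore regard $\zeta=(h,u)$ and $x^+$ as free variables, keep $e:=Cx+D_{ew}w+Dd$, and introduce the residual $v=(v_x,v_z)$ with
$$v_x:=x^+-\bar x,\qquad \bar x:=Ax+B_ww+Bd,\qquad v_z:=z-C_zx-D_{zw}w-D_{zd}d .$$

**Lemma 3.2.** *Let $P_x:=I$ and $Pv:=(P_xv_x,v_z)$. There are $c\ge1$ and a quadratic form $\Lambda$ in $(\zeta,x^+)$, vanishing for $v=0$, with the following property. For each $\varepsilon\in(0,1]$, there are symmetric $V_0,\dots,V_T$ such that*

$$q_\varepsilon(\zeta,x^+):=\gamma_{\rm clk}^2|d|^2-|e|^2+\Lambda+\varepsilon\big(c|d|^2-|\zeta|^2\big)+\frac c\varepsilon|Pv|^2\tag{13}$$

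*satisfies*

$$V_l[x^+]-V_k[x]+\varepsilon|\zeta|^2+|v|^2+\frac1\varepsilon|Pv|^2\le q_\varepsilon(\zeta,x^+)\tag{14}$$

*for all transitions and all $(\zeta,x^+)$ with $w=\sigma z$.*

*For a regular system, take $X_k$ and $R_{k,\sigma}$ from Definition 2.1. Then the statement also holds for the matrix $P_x$ obtained by stacking $X_1-X_0,\dots,X_T-X_0$, and with $R_{k,\sigma}[h]$ added to the left-hand side of (14).*

*Proof.* Since $I-\sigma D_{zw}$ is invertible, $(x,d,v)$ are coordinates on the subspace $w=\sigma z$. Let $W_k$ be a large multiple of a strict solution of the clock based test. Then $W_l[x^+]-W_k[x]+|e|^2+3|\zeta|^2$ is negative definite for $(d,v)=0$. Hence there is some $c_1$ with

$$W_l[x^+]-W_k[x]+|e|^2+3|\zeta|^2\le c_1(|d|^2+|v|^2).\tag{15}$$

*General case.* Let $X_k$ solve the clock based test for $\gamma^2=\gamma^2_{\rm clk}+\varepsilon$ and define
$$\tilde V_k[x]:=\min_{x_1+x_2=x}\Big((1+\varepsilon)X_k[x_1]+\frac2\varepsilon W_k[x_2]\Big).$$
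With the minimizer, split $(x,d,v)=(x_1,d,0)+(x_2,0,v)$. This splits $x^+$ and $e$ accordingly, and $|e|^2\le(1+\varepsilon)|e_1|^2+\frac2\varepsilon|e_2|^2$. Applying (2) to the first part and (15) to the second gives
$$\tilde V_l[x^+]-\tilde V_k[x]+|e|^2\le(1+\varepsilon)(\gamma_{\rm clk}^2+\varepsilon)|d|^2+\frac{2c_1}\varepsilon|v|^2 .$$
Adding $\varepsilon$ times (15) proves (14) with $V_k=\tilde V_k+\varepsilon W_k$, with $\Lambda=0$, and with $c$ independent of $\varepsilon$.

*Regular case.* The vectors $\bar x$ and $e$ differ from $A_\sigma x+B_\sigma d$ and $C_\sigma x+D_\sigma d$ by linear functions of $v_z$ alone. Hence
$$X_l[\bar x]-X_k[x]+R_{k,\sigma}[h]+|e|^2-\gamma_{\rm clk}^2|d|^2\lesssim(|\zeta|+|v|)\,|v_z| .$$
Moreover,
$$X_l[x^+]-X_l[\bar x]=X_0[x^+]-X_0[\bar x]+(x^++\bar x)^\top(X_l-X_0)v_x,$$
and the last term is $\lesssim(|\zeta|+|v|)|P_xv_x|$. By Young's inequality, there is some $c_2$ independent of $\varepsilon$ with
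$$X_l[x^+]-X_k[x]+R_{k,\sigma}[h]\le\gamma_{\rm clk}^2|d|^2-|e|^2+X_0[x^+]-X_0[\bar x]+\varepsilon|\zeta|^2+|v|^2+\frac{c_2}\varepsilon|Pv|^2 .$$
Adding $\varepsilon$ times (15) proves the claim with $V_k=X_k+\varepsilon W_k$ and $\Lambda=X_0[x^+]-X_0[\bar x]+(c_1+2)|v|^2$. ∎

From now on, we use the regular version of this lemma in the second case of Theorem 3.1, and $P=I$ in the other two. Substituting $x^+=e^{i\omega}x$ turns $q_\varepsilon$ into a Hermitian form in $\zeta=(h,u)$, whose matrix
$$Q_\varepsilon(\omega)=\begin{pmatrix}H_\varepsilon(\omega)&F_\varepsilon(\omega)\\ F_\varepsilon(\omega)^*&G_\varepsilon(\omega)\end{pmatrix}$$
is a trigonometric polynomial of degree at most one with real coefficients. The next lemma is the only place where the three rates are distinguished. Primes denote derivatives with respect to $\omega$.

**Lemma 3.3.** *With $v$ evaluated at $u=0$ and $x^+=e^{i\omega}x$, we have*

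$$H_\varepsilon(\omega)[h]\ge\varepsilon|h|^2+|v|^2+\frac1\varepsilon|Pv|^2 .\tag{16}$$

*Moreover, $H_\varepsilon''\preceq m_\varepsilon^2H_\varepsilon$ for positive integers $m_\varepsilon$. In the three cases of Theorem 3.1, these satisfy $m_\varepsilon\lesssim\varepsilon^{-1}$, $m_\varepsilon\lesssim\varepsilon^{-1/2}$ and $m_\varepsilon\lesssim1$, respectively.*

*Proof.* For $u=0$, the same vector $(\zeta,e^{i\omega}x)$ can be inserted into (14) for every transition. Averaging over a cycle of transitions cancels the terms $V_k[x]$ and proves (16). Differentiating (13) twice gives

$$H''_\varepsilon(\omega)[h]\lesssim|h|^2+\frac1\varepsilon|P_xx|\,|P_x\bar x| .\tag{17}$$

Abbreviate $s^2:=H_\varepsilon(\omega)[h]$ with $s\ge0$. The right-hand side of (17) is $\lesssim|h|^2/\varepsilon\le s^2/\varepsilon^2$, which settles the first case. In the third case, the rank condition gives $|h|\lesssim|v|$ and thus $|h|^2/\varepsilon\lesssim s^2$.

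In the second case, every transition lies on a cycle of length at most $N$. The averaging therefore also gives $R_{k,\sigma}[h]\le Ns^2$. Since $R_{k,\sigma}$ is a fixed positive semidefinite matrix, this implies $|R_{k,\sigma}h|\lesssim s$. The first block row reads

$$\big|X_kx-C_\sigma^\top(C_\sigma x+D_\sigma d)-A_\sigma^\top X_l(A_\sigma x+B_\sigma d)\big|\lesssim s.\tag{18}$$

For jumps, only the first term depends on $k$. Therefore

$$|(X_{k+1}-X_k)x|\lesssim s\tag{19}$$

holds for $T_{\min}\le k<T_{\max}$, and this range is nonempty by assumption. For $k<T_{\min}$, we compare (18) for the flows starting at $k$ and $k+1$ and obtain
$$\big|(X_{k+1}-X_k)x-A^\top(X_{k+2}-X_{k+1})\bar x\big|\lesssim s .$$
Since $\bar x=e^{i\omega}x-v_x$ and $|v_x|\le s$, downward induction proves (19) for all $k$. Hence $|P_xx|\lesssim s$ and $|P_x\bar x|\lesssim s$, so the right-hand side of (17) is $\lesssim s^2/\varepsilon$. ∎

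### 3.3. An FIR Estimate of the State and the Disturbance

The best estimate of $h$ would be the minimizer $h_\varepsilon:=-H_\varepsilon^{-1}F_\varepsilon u$ of $Q_\varepsilon[\,\cdot\,,u]$. In general this is not an FIR function of $u$, and we approximate it with the help of the following preconditioner.

**Lemma 3.4.** *Let $H(\omega)\succ0$ be a trigonometric polynomial of degree at most one with real coefficients, and let $H''\preceq m^2H$ for some $m\in\mathbb N$. Then there is a Hermitian trigonometric polynomial $K$ of degree at most $m-1$ with real coefficients such that $\frac1{12}H^{-1}\preceq K\preceq H^{-1}$.*

**Lemma 3.5.** *For each $\varepsilon=2^{-j}$ with integer $j\ge0$, there is a trigonometric polynomial $L$ with real coefficients and of degree $\mu\lesssim\sum_{k=0}^jm_{2^{-k}}$ such that*

$$Q_\varepsilon(\omega)[L(\omega)u,u]\le Q_\varepsilon(\omega)[\zeta]+\frac\varepsilon2|\zeta|^2\tag{20}$$

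*for all $\omega$ and all harmonic solutions $\zeta=(h,u)$ at $\omega$.*

*Proof.* Write $|\cdot|_\varepsilon$ for the norm defined by $H_\varepsilon(\omega)$, and define $r_\varepsilon\ge0$ by
$$r_\varepsilon^2:=|h-h_\varepsilon|_\varepsilon^2+\frac\varepsilon2|\zeta|^2=H_\varepsilon^{-1}[H_\varepsilon h+F_\varepsilon u]+\frac\varepsilon2|\zeta|^2 .$$
By completing the square, (20) is equivalent to

$$|Lu-h_\varepsilon|_\varepsilon\le r_\varepsilon.\tag{21}$$

We first compare two consecutive scales. For $\varepsilon\le\frac12$, we have
$$q_{2\varepsilon}-q_\varepsilon=\varepsilon(c|d|^2-|\zeta|^2)-\frac c{2\varepsilon}|Pv|^2.$$
By (16), the norms $|\cdot|_\varepsilon$ and $|\cdot|_{2\varepsilon}$ are thus equivalent with uniform constants. Harmonic solutions have $v=0$, so that $|(Q_{2\varepsilon}-Q_\varepsilon)\zeta|\lesssim\varepsilon|\zeta|$. Together with $H_\varepsilon\succeq\varepsilon I$, this yields $r_{2\varepsilon}\lesssim r_\varepsilon$.

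Suppose that $L$ satisfies (21) at the scale $2\varepsilon$. Then $|Lu-h|_{2\varepsilon}\le2r_{2\varepsilon}$ and therefore

$$|Lu-h_\varepsilon|_\varepsilon\le|Lu-h|_\varepsilon+r_\varepsilon\lesssim r_\varepsilon.\tag{22}$$

For $\varepsilon=1$, the bound (22) holds with $L=0$.

Now take $K$ from Lemma 3.4 for $H_\varepsilon$, and replace $L$ by $L-K(H_\varepsilon L+F_\varepsilon)$. This raises the degree by at most $m_\varepsilon$. It multiplies the error $Lu-h_\varepsilon$ by $I-KH_\varepsilon$, which has norm at most $11/12$ with respect to $|\cdot|_\varepsilon$. Hence a number of such steps that is independent of $\varepsilon$ turns (22) into (21). Induction over $j$ finishes the proof. ∎

### 3.4. Construction of the Multiplier and the Terminal Cost

We use the strict KYP lemma in the following form [15, Theorem 2], which requires neither controllability nor a condition on eigenvalues. Let $\mathcal A,\mathcal B$ and $\Theta=\Theta^\top$ be real. Suppose that $\Theta[\chi,\eta]<0$ for all complex $(\chi,\eta)\ne0$ that satisfy $\mathcal A\chi+\mathcal B\eta=e^{i\omega}\chi$ for some real $\omega$. Then $X[\mathcal A\chi+\mathcal B\eta]-X[\chi]+\Theta[\chi,\eta]$ is negative definite for some symmetric $X$.

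*Proof of Theorem 3.1.* Take $\varepsilon=2^{-j}$ and $L(\omega)=\sum_{|k|\le\mu}L_ke^{-i\omega k}$ from Lemma 3.5. We show that (3) is feasible for $\gamma^2=\gamma_{\rm clk}^2+c\varepsilon$ and every $\nu\ge2\mu+1$. By Lemma 3.3, we have $\mu\lesssim2^j$, $\mu\lesssim2^{j/2}$ and $\mu\lesssim j+1$ in the three cases. The theorem then follows by choosing $j$ as large as these bounds permit for the given $\nu$.

*Multiplier.* Let $(\tilde x,\tilde d)(s):=\sum_kL_ku(s-k)$. With $\tau:=t-\mu-1$, define
$$M[y(t)]:=q_\varepsilon\big(\tilde x(\tau),\tilde d(\tau),u(\tau),\tilde x(\tau+1)\big).$$
The right-hand side only involves $u(t-2\mu-1),\dots,u(t)$, and the associated multiplier is $\Pi(\omega)[u]=Q_\varepsilon(\omega)[L(\omega)u,u]$. For harmonic solutions, (13) and (20) give
$$\Pi(\omega)[u]+|e|^2-\gamma^2|d|^2\le-\frac\varepsilon2|\zeta|^2 .$$
Since $\xi^+=e^{i\omega}\xi$ determines $\xi$ linearly from $u$, the KYP lemma provides some $X$ with (3a).

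*Terminal cost.* Define
$$Z_k[\xi(t)]:=\min\left(\sum_{s=\tau}^{t-1}q_\varepsilon\big(\check x(s),\check d(s),u(s),\check x(s+1)\big)-V_k[\check x(t)]\right),$$
where the minimum is taken over all $\check x(\tau+1),\dots,\check x(t)$ and $\check d(\tau),\dots,\check d(t-1)$, and where $\check x(\tau):=\tilde x(\tau)$. The data of this problem depend linearly on $\xi(t)$.

For $\xi(t)=0$, we can sum (14) along any path of transitions that ends in $k$. This shows that the objective is positive definite in the free variables. Hence the minimum exists for every $\xi(t)$ and is a quadratic form.

Let $(k,l,\sigma)$ be a transition and $w(t)=\sigma z(t)$. Take the minimizer for $Z_l[\xi(t+1)]$, which starts at $\tilde x(\tau+1)$, and prepend $(\tilde x(\tau),\tilde d(\tau))$. Writing $q_\varepsilon(s)$ for the resulting summands and using (14) at time $t$, we get
$$M[y(t)]+Z_l[\xi(t+1)]=\sum_{s=\tau}^{t}q_\varepsilon(s)-V_l[\check x(t+1)]\ge\sum_{s=\tau}^{t-1}q_\varepsilon(s)-V_k[\check x(t)]\ge Z_k[\xi(t)].$$
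This is (3b).

*Positivity.* Start at any $(\xi,x)\ne0$ and any clock value $k$, set $d=0$, and follow an infinite path of transitions with $w=\sigma z$. By (3a) and (3b), the quantity $X[\xi,x]-Z_k[\xi]$ is nonincreasing along this trajectory and decreases strictly in the first step. It tends to zero, because $\gamma_{\rm clk}<\infty$ implies $x\to0$ and hence $\xi\to0$. Its initial value is therefore positive, which is (3c). ∎

## 4. Conclusions

We have determined the worst-case order at which the IQC based energy gain bounds of [1] approach the clock based bound for bounded dwell-time ranges. It is $1/\nu$ in general and $1/\nu^2$ for regular systems with at least two dwell-times. Explicit systems show that neither richer IQCs nor other preassigned filters improve these orders, and that no fixed filter guarantees a bounded ratio between the two bounds.

Within time-invariant multipliers, any better worst-case order thus requires adapting the filter or the feedback representation to the system. Corresponding rates for minimum dwell-time conditions and for continuous-time flows remain open.

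## References

[1] T. Holicki, C. W. Scherer, IQC based analysis and estimator design for discrete-time systems affected by impulsive uncertainties, arXiv:2212.08837.

[2] C. Briat, Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints, Automatica 49 (2013).

[3] A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, IEEE Trans. Autom. Control 42 (1997).

[4] C. W. Scherer, J. Veenman, Stability analysis by dynamic dissipation inequalities: On merging frequency-domain techniques with time-domain conditions, Syst. Control Lett. 121 (2018).

[5] J. Veenman, C. W. Scherer, H. Köroğlu, Robust stability and performance analysis based on integral quadratic constraints, Eur. J. Control 31 (2016).

[6] A. Pinkus, n-Widths in Approximation Theory, Springer, 1985.

[7] J. Carrasco, W. P. Heath, J. Zhang, N. S. Ahmad, S. Wang, Convex searches for discrete-time Zames–Falb multipliers, IEEE Trans. Autom. Control 65 (2020).

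[8] C. W. Scherer, LPV control and full block multipliers, Automatica 37 (2001).

[9] S. Z. Khong, C.-Y. Kao, Converse theorems for integral quadratic constraints, arXiv:1905.10600.

[10] X. Li, R. N. Mohapatra, R. S. Rodriguez, Bernstein-type inequalities for rational functions with prescribed poles, J. London Math. Soc. 51 (1995).

[11] P. Borwein, T. Erdélyi, Sharp extensions of Bernstein's inequality to rational spaces, Mathematika 43 (1996).

[12] J. Capon, High-resolution frequency-wavenumber spectrum analysis, Proc. IEEE 57 (1969).

[13] A. Brandt, Multi-level adaptive solutions to boundary-value problems, Math. Comp. 31 (1977).

[14] J. C. Willems, Dissipative dynamical systems, Part I: General theory, Arch. Ration. Mech. Anal. 45 (1972).

[15] T. Iwasaki, S. Hara, Generalized KYP lemma: Unified frequency domain inequalities with design applications, IEEE Trans. Autom. Control 50 (2005).

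## Appendix A. Proofs of Auxiliary Results

*Proof of Lemma 2.5.* Choose $c_j=J^{-1/2}e^{i\omega pj}$ for $0\le j<J$. Then $S(\theta)[\hat g_c(\theta)]$ equals $S(\theta)[\hat g(\theta)]$ times the $J$-th Fejér kernel at $p(\theta-\omega)$. Letting $J\to\infty$ shows that the average of $S[\hat g]$ over the $p$ points $\omega+2\pi k/p$ is at most $\kappa$. All terms of this average are nonnegative, so each is at most $p\kappa$. ∎

*Proof of Lemma 2.6.* Bernstein's inequality for rational functions [10, 11] states the following. If $f$ is a polynomial of degree at most $r$ divided by $\prod_{j=1}^r(1-a_j\lambda)$, then
$$|f'(1)|\le\beta\max_{|\lambda|=1}|f(\lambda)|$$
with $\beta$ from (8). Values $a_j=0$ are included by continuity.

By the Fejér–Riesz theorem, $s(\omega)=|\psi(e^{-i\omega})|^2/\prod_j|1-a_je^{-i\omega}|^2$ for a polynomial $\psi$ of degree at most $r+r'$. The function
$$f(\lambda):=\frac{(1-\lambda^\ell)\psi(\lambda)}{\prod_j(1-a_j\lambda)}$$
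satisfies $|f|^2\le\kappa$ on the unit circle and $|f'(1)|^2=\ell^2s(0)$. We apply Bernstein's inequality after appending $r'+\ell$ zeros to $a_1,\dots,a_r$, which increases $\beta$ by $r'+\ell$. ∎

*Proof of Lemma 3.4.* On vector sequences $g$ supported in $\{1,\dots,m\}$, the form $\mathbf H[g]:=\frac1{2\pi}\int_0^{2\pi}H[\hat g]\,d\omega$ is given by a real positive definite matrix. With $E(\omega):=(e^{-i\omega}I,\dots,e^{-im\omega}I)$, define $K:=E\mathbf H^{-1}E^*/(m+1)$. This has real coefficients and degree at most $m-1$, and

$$(m+1)\,K(\omega)[b]=\max_g\big(2\operatorname{Re}b^*\hat g(\omega)-\mathbf H[g]\big).\tag{23}$$

*Upper bound.* The function $H[\hat g]$ is a nonnegative trigonometric polynomial of degree at most $m$. Its mean value thus equals its average over any $m+1$ equidistant points on the circle, which gives $\mathbf H[g]\ge H(\omega)[\hat g(\omega)]/(m+1)$. Inserting this into (23) yields $K\preceq H^{-1}$.

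*Lower bound.* Take $g(t)=\chi_te^{i\omega t}\eta$ with the Fejér–Korovkin weights $\chi_t:=\sin\frac{\pi t}{m+1}$ for $1\le t\le m$. They satisfy
$$\sum_t\chi_t\ge\sum_t\chi_t^2=\frac{m+1}2\qquad\text{and}\qquad\sum_t\chi_t\chi_{t+1}=\frac{m+1}2\cos\frac\pi{m+1}.$$
Since the nonconstant part of $H$ equals $-H''$, we obtain
$$\mathbf H[g]=\frac{m+1}2\Big(H(\omega)+\big(1-\cos\tfrac\pi{m+1}\big)H''(\omega)\Big)[\eta]\le\frac{m+1}2\Big(1+\frac{\pi^2}2\Big)H(\omega)[\eta]\le3(m+1)H(\omega)[\eta].$$
Moreover, $\hat g(\omega)=\big(\sum_t\chi_t\big)\eta$. Maximizing over $\eta$ in (23) gives
$$K(\omega)\succeq\frac{\big(\sum_t\chi_t\big)^2}{3(m+1)^2}\,H(\omega)^{-1}\succeq\frac1{12}H(\omega)^{-1}. \qquad ∎$$
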